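# On the Price of Ignoring Cue Dependencies: How Accurate Is Take-the-Best in Gaussian Environments?

Claude

*Autonomous unpublished manuscript*

## Abstract

The take-the-best heuristic ranks cues by their individual validities and disregards how they depend on each other. We determine what this costs when the criterion and $n$ attributes are jointly Gaussian and each cue is obtained by cutting an attribute at a fixed point. The cut points and the correlations among the attributes are arbitrary. Suppose that validities are corrected for base rates, which leaves the ranking unchanged when all base rates are equal. Then take-the-best makes at most $O(\sqrt{\log n})$ times as many errors as the best lexicographic strategy, even one that selects its cues adaptively. Up to a constant factor, no ranking rule that ignores dependencies has a better guarantee. For cues cut at the median, the error is at most a constant times the square root of the optimal error, whatever $n$ is. We also exhibit Gaussian environments in which the greedy algorithm of Schmitt and Martignon errs $\Omega(\sqrt n)$ times as often as take-the-best, and others showing that the correction for unequal base rates cannot be omitted.

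## 1 Introduction

A recurring claim in the study of bounded rationality is that a decision maker can ignore much of the available information and lose little accuracy. The best known example is the heuristic take-the-best (TTB) of Gigerenzer and Goldstein (1996). To judge which of two cities is larger, say, TTB consults binary cues such as "has a university" and stops at the first one on which the cities differ. The cues are consulted in order of decreasing validity, the probability that a cue is right given that it discriminates.

Validity is computed for each cue separately. TTB therefore cannot see that one cue nearly repeats another, or that a cue becomes misleading once the earlier ones have tied. Natural cues are often strongly dependent, and yet TTB does well on empirical data (Czerlinski et al., 1999). Gigerenzer and Brighton (2009) found that it often predicts better than a greedy variant that takes dependencies into account. They explained this by the smaller sampling variance of TTB.

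The analytical results in favor of TTB need special structure. Martignon and Hoffrage (2002) treated linear criteria with noncompensatory weights, and Katsikopoulos and Martignon (2006) assumed conditionally independent cues. Baucells et al. (2008) used cumulative dominance, with the order of the weights known. Hogarth and Karelaia (2007) derived accuracy formulas for heuristics in normally distributed environments.

For unrestricted inputs, Schmitt and Martignon (2005, 2006) proved that no polynomial-time algorithm approximates the optimal cue permutation within a constant factor unless P = NP. They showed that a greedy algorithm has performance ratio at most $n$, the number of cues, whereas TTB may err even when a perfect permutation exists. We know of no earlier upper bound on the performance ratio of TTB that permits arbitrary correlations.

Here we find the tight bound for the Gaussian model with dichotomized cues. We write TTB* for the version of TTB whose validities are corrected for base rates. It is still computed cue by cue, and it coincides with TTB when the base rates are equal, as they are under the customary median split. We show that TTB* has performance ratio $O(\sqrt{\log n})$ for all correlations among the attributes and all cut points. No rule that ignores dependencies has a ratio of smaller order. The upper bound tolerates a roughly correct ranking. It also extends to bounded noise with arbitrary non-Gaussian dependence, provided that this noise is smoothed by a Gaussian term.

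| Ranking rule | Performance ratio | Error for median-split cues |
|---|---|---|
| TTB* | $\Theta(\sqrt{\log n})$ | $O(\sqrt{\mathrm{opt}})$ |
| TTB | $\Theta(\sqrt{\log n})$ for equal base rates, at least $n^{1/200}$ in general | $O(\sqrt{\mathrm{opt}})$ |
| Any rule ignoring dependencies | $\Omega(\sqrt{\log n})$ | $\Omega\big(\sqrt{\mathrm{opt}/\log(1/\mathrm{opt})}\big)$ |
| Greedy Cue Permutation | $\Omega(\sqrt n)$ | at least $1/48$, with opt arbitrarily small |

Table 1: Worst-case results for Gaussian environments, where opt is the optimal error probability. The two polynomial lower bounds are shown for infinitely many $n$. In the last column $n$ is unrestricted.

Table 1 also shows that the worst-case comparison with the greedy algorithm is reversed in these environments. All rules are given exact population values, so sampling variance plays no part in this reversal.

## 2 Lexicographic Strategies and Environments

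An object has a real criterion value $Y$, called its *level*, and a cue profile $x\in\{0,1\}^n$. An *environment* is a distribution of $(Y,x)$. Two objects are drawn independently, and a strategy must infer from their profiles which has the higher level.

A *lexicographic strategy* inspects the cues in a fixed order. At the first cue that discriminates, it chooses the object with value 1. A *one-reason strategy* also stops at the first discriminating cue. However, it may use the values of the tied cues to select the next cue, and to decide whether value 1 or value 0 wins there. Both kinds of strategy report a tie only if the profiles are equal.

Let $\mathrm{err}(S)$ be the probability that $S$ chooses the lower object. As in Schmitt and Martignon (2005), ties are not errors. Thus $\mathrm{err}(S)$ is the limiting fraction of incorrect inferences among all pairs of a growing sample of objects. Let opt be the least error of any one-reason strategy. All lower bounds in Section 4 remain valid if opt is taken over lexicographic strategies only.

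In a *Gaussian environment*, $Y,X_1,\dots,X_n$ are jointly Gaussian with standard normal marginals, and $x_i=1$ exactly when $X_i>\theta_i$. The attributes are oriented so that $\rho_i=\mathrm{Corr}(Y,X_i)$ is nonnegative, and we exclude the degenerate values 0 and 1. Nothing else is assumed about the covariance matrix. The *base rate* of cue $i$ is $p_i=\Pr[x_i=1]$. The cue is *median-split* if $\theta_i=0$.

If $Y'$ is an independent copy of $Y$, the validity of cue $i$ is

$$
v_i=\frac12+\frac{\Pr[X_i>\theta_i,\ Y>Y']-p_i/2}{p_i(1-p_i)} .
$$

A bivariate normal orthant probability increases strictly with the correlation (Plackett, 1954). So, for fixed $p_i$, the validity increases strictly with $\rho_i$, and $(v_i,p_i)$ determines $\rho_i$. **TTB\*** ranks the cues by decreasing $\rho_i$. For equal base rates this is the ranking of TTB.

Our main theorem concerns a wider class. In a *threshold environment with spread $K\ge0$*, the level $Y$ is standard normal and

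$$
x_i=1\iff Y>W_i,\qquad W_i=V_i+\sigma_i\xi_i .
$$

Here $Y$, $V$ and $\xi$ are independent, and $\sigma_i>0$ is the *noise scale* of cue $i$. The vector $\xi$ is Gaussian with standard normal marginals and arbitrary correlations. The vector $V$ has any distribution under which each $V_i$ lies in a fixed interval of length $K\sigma_i$.

Gaussian environments are the case $K=0$. Indeed, writing $X_i=\rho_iY-\sqrt{1-\rho_i^2}\,\xi_i$ gives

$$
V_i=\theta_i/\rho_i,\qquad \sigma_i=\sqrt{\rho_i^{-2}-1}. \tag{1}
$$

Hence TTB* ranks the cues by increasing noise scale.

We write $A\lesssim B$ if $A\le CB$ for an absolute constant $C$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $\bar\Phi=1-\Phi$. The hazard rate $\varphi/\bar\Phi$ is increasing, and for $z\ge0$ we use the standard estimates

$$
\max\Big\{z,\frac{1+z}3\Big\}\le\frac{\varphi(z)}{\bar\Phi(z)}\le1+z,\qquad
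\bar\Phi(z)\le\tfrac12e^{-z^2/2},\qquad
\int_z^\infty\bar\Phi\le\varphi(z). \tag{2}
$$

## 3 Approximation of Optimal Strategies by Take-the-Best

The proof rests on two opposite properties of the maximum of $n$ correlated Gaussian variables. If their standard deviations are at most $\sigma$, the maximum fluctuates by $O(\sigma)$. This bounds the error of a strategy that uses precise cues first. If their standard deviations are at least $\sigma$, the maximum cannot concentrate in an interval much shorter than $\sigma/\sqrt{\log n}$. This limits the precision that any one-reason strategy can extract from noisy cues.

For the first property we use the Gaussian isoperimetric inequality (Sudakov and Tsirelson, 1974; Borell, 1975). It states that if a Borel set has standard Gaussian measure at least $\Phi(\alpha)$, then the points within distance $r$ of it have measure at least $\Phi(\alpha+r)$.

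The second property is Nazarov's inequality (Nazarov, 2003; Klivans et al., 2008). We need a multiplicative form of it, which we derive in Claim 2 by the monotone density argument of Chernozhukov et al. (2015).

**Theorem 1.** *Consider a threshold environment with $n$ cues and spread $K$. Let $\kappa\ge1$, and let $T$ be a lexicographic strategy such that $\sigma_i\le\kappa\sigma_j$ whenever cue $i$ precedes cue $j$. Then*

$$
\mathrm{err}(T)\lesssim\kappa\,(1+K)\sqrt{\log(2n)}\cdot\mathrm{opt}.
$$

*Proof.* Number the cues in the order of $T$, and put $\Lambda=1+\sqrt{2\ln(100n)}$. For $u<v$, let $e_S(u,v)$ be the error probability of a strategy $S$ given that the objects have levels $u$ and $v$. Then

$$
\mathrm{err}(S)=2\iint_{u<v}e_S(u,v)\,\varphi(u)\varphi(v)\,du\,dv . \tag{3}
$$

We first compare $T$ with an arbitrary $S$ near a fixed level $y$, and then integrate over $y$.

Let $\tau_i$ be the median of $W_i$. Call cue $i$ *lower* if $\tau_i<y$, and *upper* otherwise. The *typical profile* has value 1 on the lower cues and value 0 on the upper cues. Define $U_i=W_i-y$ for lower cues and $U_i=y-W_i$ for upper cues. These variables have no atoms, and $\Pr[U_i\ge0]\le1/2$. For a set $I$ of cues and $t\ge0$, put

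$$
M_I=\max_{i\in I}U_i,\qquad D_I(t)=\Pr[M_I\ge-t],\qquad \delta=\delta(y)=D_{\{1,\dots,n\}}(0),
$$

with $M_\emptyset=-\infty$. An object at level $y$ deviates from the typical profile somewhere on $I$ with probability $D_I(0)$. An object at any level in $[y-t,y+t]$ is typical on $I$ with probability at least $1-D_I(t)$.

**Claim 1.** *Let $\sigma_i\le\sigma$ for all $i\in I$, let $z\ge0$, and put $r=\sigma(K+2+z)$. If $\Pr[M_I\le s]\ge0.025$, then $\Pr[M_I\ge s+r]\le\bar\Phi(z)$. If $\Pr[M_I\ge s]\ge0.025$, then $\Pr[M_I\le s-r]\le\bar\Phi(z)$.*

Replace each $V_i$ by the endpoint of its interval that minimizes $U_i$. The resulting maximum $M^0$ satisfies $M^0\le M_I\le M^0+K\sigma$. Each $\xi_i$ is the inner product of a unit vector with a common standard Gaussian vector, so $M^0$ is a $\sigma$-Lipschitz function of that vector. Since $0.025>\Phi(-2)$, the two assertions follow by applying the isoperimetric inequality, with distance $2+z$, to $\{M^0\le s\}$ and to $\{M^0\ge s-K\sigma\}$.

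**Claim 2.** *Let $\sigma_i\ge\sigma>0$ for all $i\in I$, let $t\ge0$, and put $h=t/\sigma$. Then*

$$
D_I(t)\le e^{h(\Lambda+h)}D_I(0)+0.01 .
$$

*If $K=0$, $H\ge1$, and $|y-\tau_i|/\sigma_i\le H-1$ for all $i\in I$, then $D_I(t)\le e^{h(H+h)}D_I(0)$.*

To prove this, condition on $V$. The variables $Z_i=(U_i+t)/\sigma_i$ are then jointly Gaussian with unit variances. Denote their means by $-c_i$ and their correlations by $r_{ij}$. For a given $H\ge1$, let $I'=\{i\in I:c_i\le H-1\}$.

Fix $i\in I'$. The vector of residuals $R_j=Z_j-r_{ij}Z_i$ is independent of $Z_i$. Given $Z_i=s$, the index $i$ is the first maximizer of $Z$ on $I'$ exactly when $R_j\le(1-r_{ij})s$ for all $j\in I'$, with strict inequality for $j<i$. As $r_{ij}\le1$, the probability $G_i(s)$ of this event is nondecreasing in $s$. Therefore

$$
\begin{aligned}
\Pr\Big[\max_{I'}Z_i\ge h\Big]
&=\sum_{i\in I'}\bar\Phi(c_i+h)\,\mathbb E[G_i(Z_i)\mid Z_i\ge h]\\
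&\ge e^{-h(H+h)}\sum_{i\in I'}\bar\Phi(c_i)\,\mathbb E[G_i(Z_i)\mid Z_i\ge0]\\
&=e^{-h(H+h)}\Pr\Big[\max_{I'}Z_i\ge0\Big].
\end{aligned}
$$

The inequality uses that the hazard rate is at most $H+h$ on $[c_i,c_i+h]$.

Now $Z_i\ge h$ implies $U_i\ge0$, and $Z_i\ge0$ is equivalent to $U_i\ge-t$. Under the hypothesis of the second assertion we have $I'=I$, so that assertion follows. For the first, take $H=\Lambda$. The probability that $Z_i\ge0$ for some $i\in I\setminus I'$ is at most $n\bar\Phi(\Lambda-1)\le0.01$. Averaging over $V$ establishes the claim.

Next, we define the scale on which the strategies are compared. Let $\lambda:[0,\infty)\to[0,\infty)$ be an increasing bijection, to be chosen later. Put

$$
F(t)=\{i:\sigma_i\le\lambda(t)\},\qquad w=w(y)=\min\{t>0:D_{F(t)}(t)\ge0.1\}.
$$

The function $t\mapsto D_{F(t)}(t)$ is nondecreasing and right-continuous. It vanishes for small $t$ and tends to 1, so the minimum exists. The next claim bounds the error of $T$ in terms of $w$.

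**Claim 3.** *For all $g>0$ we have $e_T(y-g,y+g)\le2\delta$. Moreover, there is a positive $\sigma\le\kappa\lambda(w)$ such that, with $h=\kappa w/\sigma$,*

$$
\ln(1/\delta)\le4+h(\Lambda+h), \tag{4}
$$

$$
\int_0^\infty e_T(y-g,y+g)\,dg\lesssim\delta\Big(w+\sigma\big(1+K+\sqrt{\ln(1/\delta)}\big)\Big). \tag{5}
$$

Let $a$ be the object at level $y-g$ and $b$ the object at level $y+g$. Each has its own copy of the vector $U$. A cue is wrong if it is 1 on $a$ and 0 on $b$. For a lower cue this requires $U_i(b)\ge g$, and for an upper cue it requires $U_i(a)\ge g$. The first assertion follows.

Let $I=\{1,\dots,k\}$ be the shortest prefix with $D_I(w)\ge0.05$, and let $\sigma=\max_{i\in I}\sigma_i$. By the union bound, the set $J=\{j\in F(w):j\ge k\}$ satisfies $D_J(w)\ge0.05$. In particular $J$ is nonempty. Every $j\in J$ has $\sigma/\kappa\le\sigma_j\le\lambda(w)$, so $\sigma\le\kappa\lambda(w)$. Claim 2, applied to $J$, gives

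$$
\delta\ge D_J(0)\ge0.04\,e^{-h(\Lambda+h)},
$$

which implies (4).

For (5), let $g=w+\sigma(K+2+z)$ with $z\ge0$. By the minimality of $k$, we have $\Pr[M_I\ge0]\le0.05+0.5$. Claim 1 therefore gives $\Pr[M_I\ge g]\le\bar\Phi(z)$. Except with probability $2\bar\Phi(z)$, all lower cues in $I$ are thus 1 on $b$, and all upper cues in $I$ are 0 on $a$. In that case no cue in $I$ is wrong.

It remains to find a cue in $I$ that discriminates. Either the lower cues or the upper cues of $I$ form a set $I_0$ with $D_{I_0}(w)\ge0.025$. By Claim 1, $\Pr[M_{I_0}\le-g]\le\bar\Phi(z)$. If $I_0$ consists of lower cues, then $M_{I_0}(a)>-g$ means that one of them is 0 on $a$. If it consists of upper cues, then $M_{I_0}(b)>-g$ means that one of them is 1 on $b$. Together with the preceding event, this makes $T$ decide correctly within $I$. Hence

$$
e_T(y-g,y+g)\le3\bar\Phi(z).
$$

Use this bound for $z\ge z_0=\sqrt{2\ln(1/\delta)}$, and the bound $2\delta$ for all smaller $g$. By (2), the integral in (5) is at most

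$$
2\delta\big(w+\sigma(K+2+z_0)\big)+3\sigma\varphi(z_0).
$$

Since $\varphi(z_0)\le\delta$, the claim is established.

We turn to the errors that no one-reason strategy can avoid.

**Claim 4.** *Let $0<t<w$, and suppose that*

$$
D_J(t)\le e^{0.1}D_J(0)+0.01\quad\text{for every set $J$ of cues disjoint from $F(t)$.} \tag{6}
$$

*Then every one-reason strategy $S$ satisfies $e_S(y-t,y)+e_S(y,y+t)\ge\delta/50$.*

Consider the order in which $S$ inspects the cues when both objects have the typical profile. Let $I$ be its shortest prefix with $D_I(0)\ge\min\{\delta,0.1\}$. A single cue deviates with probability at most $1/2$, so $\delta/10\le D_I(0)\le0.6$. Split $I$ into $I\cap F(t)$ and $I\setminus F(t)$. The definition of $w$ and (6) give

$$
D_I(t)\le0.1+0.6\,e^{0.1}+0.01<0.8 .
$$

So an object at level $y-t$ or $y+t$ is typical on $I$ with probability at least $0.2$.

Suppose that an object at level $y$ deviates on $I$ and is compared with an object that is typical on $I$. Then $S$ stops at the first deviation, and the position of this deviation alone determines which object is chosen. Let $\beta_+$ be the probability that the object at level $y$ first deviates at a position in $I$ where it wins. Let $\beta_-$ be the corresponding probability for positions where it loses. Then $\beta_++\beta_-=D_I(0)$.

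Winning against an object at level $y+t$ is an error, and so is losing against one at level $y-t$. By independence of the objects, $e_S(y,y+t)\ge0.2\beta_+$ and $e_S(y-t,y)\ge0.2\beta_-$. Adding these proves the claim.

To integrate these local bounds, we restrict attention to gaps over which $\varphi$ changes little. Put $\ell(y)=1/(1+|y|)$.

**Claim 5.** *We have*

$$
\mathrm{err}(T)\lesssim\int_{\mathbb R}\varphi(y)^2\int_0^{\ell(y)}e_T(y-g,y+g)\,dg\,dy .
$$

For fixed $W$, raising the level of an object can only turn zeros of its profile into ones. Hence $e_T(u,v)$ is nondecreasing in $u$ and nonincreasing in $v$.

For $u\ge0$, the interval $[u,u+\ell(u)]$ carries at least the fraction $1-e^{-1/3}$ of the normal measure of $[u,\infty)$, by (2). By monotonicity, restricting $v$ to this interval reduces the part $u\ge0$ of (3) by at most a constant factor. In the part $v\le0$ we may likewise restrict $u$ to $[v-\ell(v),v]$. In the part $u<0<v$ we may restrict both variables to $[-1/2,1/2]$.

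Every remaining pair has the form $(y-g,y+g)$ with $g\le\ell(y)$. Since $\varphi(y-g)\varphi(y+g)\le\varphi(y)^2$, the claim follows.

We now choose $\lambda(t)=20\Lambda t$. Claim 2, with $h=1/(20\Lambda)$, shows that (6) holds for every $t>0$. Write (3) once with $(u,v)=(y,y+t)$ and once with $(u,v)=(y-t,y)$, and take the average. For $t\le\ell(y)$ we have $\varphi(y\pm t)\ge e^{-3/2}\varphi(y)$. Claim 4 thus yields

$$
\mathrm{opt}\gtrsim\int_{\mathbb R}\varphi(y)^2\,\delta(y)\min\{w(y),\ell(y)\}\,dy . \tag{7}
$$

In Claim 3 we have $\sigma\le20\kappa\Lambda w$, and (4) gives

$$
\sigma\sqrt{\ln(1/\delta)}\le2\sigma+\sqrt{\kappa w(\Lambda\sigma+\kappa w)}\lesssim\kappa\Lambda w .
$$

Together with (5) and the bound $e_T\le2\delta$, this implies

$$
\int_0^{\ell(y)}e_T(y-g,y+g)\,dg\lesssim\kappa(1+K)\Lambda\,\delta(y)\min\{w(y),\ell(y)\}.
$$

Inserting this into Claim 5 and comparing with (7) proves the theorem. ∎

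Theorem 1 can be read as a smoothed analysis in the sense of Spielman and Teng (2004). Take any joint distribution of thresholds $V_i$, independent of $Y$, with ranges of lengths $r_i>0$. Add Gaussian noise of standard deviation $\varepsilon r_i$, where $0<\varepsilon\le1$. Ranking by increasing $r_i$ then has performance ratio $O(\sqrt{\log(2n)}/\varepsilon)$. The case $K=0$, $\kappa=1$ gives the result for TTB.

**Corollary 2.** *In every Gaussian environment with $n$ cues, $\mathrm{err}(\mathrm{TTB}^*)\lesssim\sqrt{\log(2n)}\cdot\mathrm{opt}$. If all base rates are equal, the same holds for TTB.*

If the base rates stay away from 0 and 1, another choice of $\lambda$ removes the dependence on $n$.

**Theorem 3.** *In every Gaussian environment with $|\theta_i|\le B$ for all $i$,*

$$
\mathrm{err}(\mathrm{TTB}^*)\lesssim\sqrt{(1+B)\,\mathrm{opt}} .
$$

*In particular, $\mathrm{err}(\mathrm{TTB})\lesssim\sqrt{\mathrm{opt}}$ for median-split cues.*

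*Proof.* We use the claims above with $T=\mathrm{TTB}^*$, $K=0$ and $\kappa=1$. At level $y$, put $Q=1+B+|y|$ and $\lambda(t)=20\sqrt{Qt}$.

By (1), $|\tau_i|\le B(1+\sigma_i)$. So every cue outside $F(t)$ satisfies $|y-\tau_i|/\sigma_i\le H-1$, where $H=Q/\lambda(t)+Q$. For $t\le1/Q$ and $h=t/\lambda(t)$ we have

$$
h(H+h)\le\tfrac1{400}+\tfrac1{20}+\tfrac1{400}<0.1 .
$$

The second part of Claim 2 gives (6) for these $t$. Since $1/Q\le\ell(y)$, the derivation of (7) now yields

$$
\mathrm{opt}\gtrsim\int_{\mathbb R}\varphi^2\,\delta\min\{w,1/Q\}\,dy .
$$

Next we show that

$$
\int_0^{\ell(y)}e_T(y-g,y+g)\,dg\lesssim\sqrt{Q\,\delta\min\{w,1/Q\}} .
$$

If $w>1/Q$, this follows from $e_T\le2\delta$ and $\ell(y)\le1$. If $w\le1/Q$, it follows from (5), because $w+\sigma\lesssim\sqrt{Qw}$ and $\delta(1+\sqrt{\ln(1/\delta)})\lesssim\sqrt\delta$.

Claim 5 and the Cauchy–Schwarz inequality now give

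$$
\mathrm{err}(T)^2\lesssim\mathrm{opt}\cdot\int_{\mathbb R}\varphi^2Q\,dy\lesssim(1+B)\,\mathrm{opt}. \qquad∎
$$

## 4 Lower Bounds for Dependence-Blind and Greedy Rankings

Call a ranking rule *dependence-blind* if its output, which may be random, depends only on the $n$ separate distributions of the pairs $(Y,x_i)$. Both TTB and TTB* are of this kind.

To limit all such rules we use two types of cues that they cannot tell apart. Throughout this section, $\zeta_0,\zeta_1,\dots$ are standard normal variables, independent of each other and of $Y$. For parameters $(\tau,\sigma)$, call a cue *private* if $W_i=\tau+\sigma\zeta_i$, and *shared* if $W_i=\tau+\sigma(\zeta_0+\zeta_i)/\sqrt2$. We also use the fact that two centered jointly Gaussian variables with correlation $\cos\alpha$, where $0\le\alpha\le\pi$, differ in sign with probability $\alpha/\pi$.

**Lemma 4.** *Consider a lexicographic strategy that begins with $N$ cues of one type, followed by arbitrary cues.*

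*(a) Let $\sigma=1$, let $\tau$ be sufficiently large, and let $N=\lceil e^{3\tau^2}\rceil$. The error is $\Theta(1/\tau)$ for private cues and $\Omega(1)$ for shared cues.*

*(b) Let $\tau=0$, let $\sigma\le1/2$, and let $N$ be sufficiently large in terms of $\sigma$. The error is $O(\sigma^2\log(1/\sigma))$ for private cues and $\Omega(\sigma)$ for shared cues.*

*Proof.* Given levels $u<v$, private cues are independent and identically distributed. Put $u'=(u-\tau)/\sigma$ and $v'=(v-\tau)/\sigma$. The ratio of the probabilities that such a cue is wrong and right is

$$
R=\frac{\Phi(u')\bar\Phi(v')}{\bar\Phi(u')\Phi(v')}=\exp\Big(-\int_{u'}^{v'}\psi\Big),\qquad \psi=\frac{\varphi}{\Phi}+\frac{\varphi}{\bar\Phi}.
$$

By (2), $|s|\le\psi(s)\le|s|+2$. Given that one of the $N$ cues discriminates, the first to do so is wrong with probability $R/(1+R)$, which lies in $[R/2,R]$.

Shared cues behave like private cues of scale $\sigma/\sqrt2$ applied to the *effective level* $Y-\sigma\zeta_0/\sqrt2$. The effective levels are ordered opposite to the true levels with probability $\arctan(\sigma/\sqrt2)/\pi\gtrsim\sigma$. In that case the first discriminating cue is wrong with probability at least $1/2$. This gives both bounds for shared cues, once we know that ties on all $N$ cues are negligible.

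In (a), the true and effective levels of both objects lie in $[-\tau/4,\tau/4]$, except with probability $e^{-\Omega(\tau^2)}$. Each cue then discriminates with probability at least $\bar\Phi(5\sqrt2\,\tau/4)/2\ge e^{-2\tau^2}$. So all $N$ cues tie with probability at most $\exp(-e^{\tau^2})$. For private cues we have, in this range,

$$
e^{-2\tau(v-u)}\le R\le e^{-\tau(v-u)/2}.
$$

The gap $v-u$ has a bounded density that is bounded away from zero on $[0,1]$. The error is therefore $\Theta(1/\tau)$.

In (b), the probability that all $N$ cues tie tends to zero as $N$ grows. For $(u,v)=(y-g,y+g)$ we have $R\le e^{-2|y|g/\sigma^2}$. By (3), the error made on the private cues is at most a constant times

$$
\int_{\mathbb R}e^{-y^2}\min\{1,\sigma^2/|y|\}\,dy\lesssim\sigma^2\log(1/\sigma). \qquad∎
$$

It follows that Corollary 2 is tight, and that Theorem 3 is tight for median-split cues up to a logarithmic factor.

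**Theorem 5.** *The following holds for every dependence-blind rule.*

*(a) For every sufficiently large $n$, there is a Gaussian environment with $n$ cues of equal base rate in which the expected error of the rule is $\Omega(\sqrt{\log n})\cdot\mathrm{opt}$.*

*(b) There are Gaussian environments with median-split cues and arbitrarily small opt in which its expected error is $\Omega\big(\sqrt{\mathrm{opt}/\log(1/\mathrm{opt})}\big)$.*

*Proof.* Choose $N$ of the $n$ positions uniformly at random for private cues, and fill the others with shared cues. All pairs $(Y,x_i)$ have the same distribution, so the output of the rule is independent of this choice. If $n\ge2N^2$, its first $N$ cues are all shared with probability at least $1-N^2/n\ge1/2$. Some fixed choice of positions has the same property. In that environment, the strategy that begins with the private cues bounds opt from above.

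For (a), apply Lemma 4(a) with $\tau=\sqrt{\ln n}/3$, so that $N=\lceil n^{1/3}\rceil$. For (b), apply Lemma 4(b) with $n=2N^2$, and let $\sigma$ tend to zero. ∎

The algorithm Greedy Cue Permutation of Schmitt and Martignon (2005) does use dependencies. It repeatedly selects a cue that minimizes the probability of being wrong on a pair that the cues already selected leave tied. Its weakness is that many cues, each making few errors, can use up the pairs that better cues would have decided.

**Theorem 6.** *(a) For every $\varepsilon>0$ there is a Gaussian environment with median-split cues in which TTB has error at most $\varepsilon$ and Greedy Cue Permutation has error at least $1/48$.*

*(b) For every $m\ge1$ there is a Gaussian environment with $m^2+m$ cues in which Greedy Cue Permutation errs at least $m/3$ times as often as each of TTB and TTB\*.*

*Proof.* (a) Take the private cues of Lemma 4(b). Add a chain of $L$ cues with $W_j=(j/L)\zeta_0$ for $j=1,\dots,L$. By Lemma 4(b) and Theorem 3, we can fix $\sigma$ so small that TTB has error at most $\varepsilon$ for every $L$.

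Suppose that the greedy algorithm has so far selected only chain cues. Pairs in which both objects satisfy $Y>0>\zeta_0$ are still tied. So each private cue has remaining error at least some $c_\sigma>0$ that does not depend on $L$.

Let $j$ be the least chain index not yet selected. Chain cue $j-1$ is wrong on no remaining pair, where "cue 0" means the indicator of $Y>0$. Cues $j$ and $j-1$ differ on an object with probability at most $1/(\pi L)$. Hence cue $j$ has remaining error less than $1/L$. For $L>1/c_\sigma$, the algorithm therefore selects the entire chain first.

Now consider pairs with $\zeta_0(a)<0<Y(a)<Y(b)<\zeta_0(b)$. All chain cues are 1 on $a$, while cue $L$ is 0 on $b$, so the inference is wrong. These pairs have probability $2\cdot\frac12\cdot\frac1{48}=\frac1{48}$.

(b) If $W_i'$ is an independent copy of $W_i$, then cue $i$ on its own is wrong with probability

$$
2\Pr[W_i<Y<Y'\le W_i']=\mathbb E\big[(\Phi(W_i')-\Phi(W_i))_+^2\big]. \tag{8}
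$$

Fix $m$ and let $\varepsilon$ tend to zero. Take $m$ *sharp* cues with $W_i=\tau_i+\varepsilon\zeta_i/\varphi(\tau_i)$, where $\tau_i=\Phi^{-1}(i/(m+1))$. By (8) and dominated convergence, each is wrong with probability $(1+o(1))\varepsilon^2$. They all tie with probability $1/(m+1)+o(1)$.

Add $m^2$ *idle* cues of base rate $\varepsilon^2/2$, independent of each other and of everything else. Each is wrong with probability $(1+o(1))\varepsilon^2/2$.

Selecting an idle cue multiplies the remaining errors of all other cues by the same factor. So the greedy algorithm selects all idle cues first, and its error is at least $(1+o(1))m^2\varepsilon^2/2$. TTB and TTB* place the sharp cues first. Their error is at most

$$
(1+o(1))\Big(m+\frac{m^2}{2(m+1)}\Big)\varepsilon^2 .
$$

For small $\varepsilon$ the ratio exceeds $m/3$.

Finally, give the idle cues a small positive correlation with $Y$, as our definition requires. The finitely many comparisons used above are strict, so they persist by continuity. ∎

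Lastly, we show that the correction in TTB* is needed. A very rare cue can be highly valid simply because it singles out extreme objects, although it is noisy.

**Theorem 7.** *For infinitely many $n$ there is a Gaussian environment with $n$ cues of unequal base rates in which $\mathrm{err}(\mathrm{TTB})\ge n^{1/200}\cdot\mathrm{opt}$.*

*Proof.* Let $m$ be large, and take the $N=m^{180}$ private cues of Lemma 4(a) with $\tau=\sqrt{60\ln m}$. Such a cue is 1 when $Y-\zeta_i>\tau$. Given $Y-\zeta_i=s$, the difference $Y-Y'$ is normal with mean $s/2$ and variance $3/2$. Since the base rate is below $1/2$,

$$
1-v_i\le2\Pr[Y'>Y\mid x_i=1]\le2\bar\Phi(\tau/\sqrt6)\le m^{-5}.
$$

Add $m$ cues with $W_j=\tau_j+\zeta_0/m$, where the $\tau_j$ divide the distribution of $Y-\zeta_0/m$ into $m+1$ equal parts. Each $\tau_j$ is within $O(1/m)$ of $\Phi^{-1}(j/(m+1))$, so (2) gives $\varphi\gtrsim1/m$ on $[\tau_j,\tau_j+1/m]$. Restricting (8) to the event $\zeta_0<0$, $\zeta_0'>1$ shows that $1-v_j\gtrsim m^{-4}$.

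Thus TTB begins with the private cues, and its error is $\Omega(1/\sqrt{\log m})$ by Lemma 4(a).

A strategy that begins with the $m$ added cues orders the objects as $Y-\zeta_0/m$ does, unless all these cues tie. Its error is at most

$$
\frac{\arctan(1/m)}{\pi}+\frac1{m+1}\le\frac2m .
$$

The ratio is $\Omega(m/\sqrt{\log m})$, which exceeds $n^{1/200}$ for $n=m^{180}+m$ and large $m$. ∎

## 5 Conclusions

Schmitt and Martignon (2005) asked how accurate TTB is. In Gaussian environments, ignoring all dependencies among $n$ cues costs a factor of $\Theta(\sqrt{\log n})$ in the worst case. TTB attains this bound when the base rates are equal, and TTB* attains it in general. The greedy algorithm, which has the better guarantee on unrestricted inputs, can lose a polynomial factor in the same environments. Ignoring dependencies can thus outperform a greedy use of them even when there is no sampling error.

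These results have limits. The constants are not optimized and are too large to give useful numerical bounds for a handful of cues. The benchmark is the best one-reason strategy, and strategies that combine cues may be more accurate. Theorem 6 concerns the greedy algorithm that minimizes the number of errors, and we have not analyzed the variant that maximizes conditional validity. It also remains open whether an efficient algorithm that knows the correlations can achieve a constant ratio.

For psychology, Theorem 7 raises a question that can be tested by experiment: when base rates differ widely, do people rank cues by validity, or do they discount cues that owe their validity to being rare?
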